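\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}
\title{Model Identifiability for Bivariate Failure Time Data with Competing Risks: Non-parametric Markov Frailty Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} When frailty changes with time, can the rule by which it changes be recovered from pairs of failure times alone? We study stationary Markov frailties with unspecified marginal distribution and unspecified transition law, without covariates. For Weibull, Gamma and Log-logistic baseline cause-specific hazards, at almost every parameter value, we prove under regularity conditions that the entire law of the frailty process is identifiable. This holds for shared and shared cause-specific frailty, and for correlated frailty with at least two causes per individual. For correlated cause-specific frailty, we identify the marginal distribution and, under Weibull hazards, every finite-state chain. Some parameter values have to be excluded: under Exponential hazards, even the marginal distribution of a shared Markov frailty need not be identifiable.

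\section{Introduction}

Ghosh, Dewanji and Das (2024) study identifiability for two related failure times with competing risks, taking the baseline cause-specific hazards to be parametric and the frailty distribution to be non-parametric. They treat four structures: (1) shared, (2) correlated, (3) shared cause-specific and (4) correlated cause-specific frailty. In each, the frailty is drawn once and never changes. Their closing remarks mention time-dependent frailty as a difficult extension. Once the frailty moves, there is a new object to identify, namely its transition law. A pair supplies just two event times, and the frailty is never measured. We ask whether this transition law can still be recovered non-parametrically.\\

For time-constant frailty, Heckman and Singer (1984) obtained identifiability from a parametric baseline, while Honor\'e (1993) and Abbring and van den Berg (2003) obtained it from multiple spells. Selection alone changes the heterogeneity among survivors (Farrington et al., 2012), and this effect must be told apart from real movement of the frailty. Time-dependent models have been built from diffusions (Yashin and Manton, 1997), L\'evy processes (Gjessing et al., 2003) and parametric transformations of a fixed frailty (Enki et al., 2014). The closest identifiability results known to us are those of Begun and Yashin (2019) for bivariate data and Botosaru (2020) for single durations. Both concern L\'evy processes, whose increments do not depend on the current state. Here the drift, diffusion coefficient and jump kernel are unknown functions of the state. In control theory, Sontag et al. (2009) identify generic finite-dimensional bilinear systems from pulses of varying width. The first failure in a pair plays the part of the end of such a pulse, but our main theorems need neither a finite state space nor a generic process.\\

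Let $(T_k,J_k)$ be the time and cause of failure of individual $k=1,2$, where $J_k\in\{1,\cdots,L_k\}$. Let $\epsilon(t)$, $t\ge0$, be a right-continuous process in $(0,\infty)^d$. Given its path, the individuals are independent, with cause-specific hazards
\begin{equation}\label{model}
\lambda^{(k)}_j(t\,|\,\epsilon)=h^{(k)}_{0j}(t)\,\epsilon_{i(k,j)}(t).
\end{equation}
The four structures correspond to $i(k,j)=1$, $k$, $j$ and $(k,j)$, respectively. We take $h^{(k)}_{0j}(t)=h(t;\gamma^{(k)}_j,\alpha^{(k)}_j)$ from the class used by Ghosh et al. (2024),
\begin{equation}\label{haz}
h(t;\gamma,\alpha)=a(\gamma,\alpha)\,t^{\gamma-1}\,b(t;\gamma,\alpha),\qquad \gamma,\alpha>0,
\end{equation}
where $a>0$ is one-to-one in $\alpha$ and $b>0$ is continuous in $t$. We assume that $b(t;\gamma,\alpha)=B(t,t^\gamma)$ for small $t$, where $B=B_{\gamma,\alpha}$ is infinitely differentiable near the origin and $B(0,0)=1$. The Weibull (including Exponential), Log-logistic and Gamma hazards have this form, with $B(u,v)$ equal to
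$$1,\qquad \frac1{1+\alpha^\gamma v},\qquad \frac{e^{-\alpha u}}{1-\alpha^\gamma v\,\Gamma(\gamma)^{-1}\int_0^1w^{\gamma-1}e^{-\alpha uw}dw},$$
respectively. Write $\bxi\in\boldsymbol{\Xi}$ for the vector of all baseline parameters, and put $A^{(k)}_j=a(\gamma^{(k)}_j,\alpha^{(k)}_j)/\gamma^{(k)}_j$. Let $h^{(k)}(t)\in\mathbb{R}^d$ have as its $i$th coordinate the sum of the $h^{(k)}_{0j}(t)$ with $i(k,j)=i$, and let $H^{(k)}(t)=\int_0^th^{(k)}(u)du$. The joint survival function is then
$$S(s,t)=\E\exp\Big[-\int_0^sh^{(1)}(u)\cdot\epsilon(u)\,du-\int_0^th^{(2)}(u)\cdot\epsilon(u)\,du\Big].$$

We suppose that $\epsilon$ is a stationary, time-homogeneous Markov process whose coordinates have mean one. Denote its law by $P$ and its marginal distribution by $G$, and write $G[f]=\int f\,dG$. Let $Q$ be the generator of its transition semigroup on $L^2(G)$. We use two families of such laws.
\begin{itemize}
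\item $P\in\cG$ if the domain of $Q$ contains a linear space $\cD\ni1$ which is mapped into itself by $Q$ and by multiplication by each coordinate $x_i$. In particular, $G$ has all moments.
\item $P\in\cG_0$ if, in addition, $G[e^{c|x|}]<\infty$ for some $c>0$, and the polynomials form a core for $Q$.
\end{itemize}
The true process will lie in $\cG_0$, and its competitors may range over all of $\cG$.

A distribution with an exponential moment is determined by its moments, and polynomials are dense in its $L^2$ space (See de Jeu, 2003). A dense subspace of the domain which is invariant under the semigroup is a core (Ethier and Kurtz, 1986, Proposition 1.3.3). Hence, when $G$ has an exponential moment, $\cG_0$ contains the following stationary processes.
\begin{itemize}
\item Every jump process with bounded jump rate and arbitrary jump kernel, including time-constant frailty. Here $Q$ is bounded on each $L^p(G)$, and $\cD=\bigcap_{p<\infty}L^p(G)$.
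\item Every process whose semigroup preserves the polynomials of degree at most $n$, for each $n$. An example is the Cox--Ingersoll--Ross process, which has Gamma marginals. Here $\cD$ is the space of polynomials.
\item Every solution of a stochastic differential equation with smooth, compactly supported coefficients, if $G$ has compact support. Here $\cD$ consists of the smooth functions. They are preserved by the semigroup and are $C^2$ limits of polynomials on compact sets.
\end{itemize}

\begin{definition}
Two elements $(\bxi,P)$ and $(\tilde{\bxi},\tilde P)$ of $\boldsymbol{\Xi}\times\cG$ are equivalent if they give the same distribution of $(T_1,T_2,J_1,J_2)$ under (\ref{model}) and (\ref{haz}). The model is identifiable at $(\bxi,P)$ if no other element of $\boldsymbol{\Xi}\times\cG$ is equivalent to it.
\end{definition}

Our results use one of the following conditions on the true shape parameters.
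\begin{itemize}
\item[(A)] The number $1$ is not a rational linear combination of the $\gamma^{(k)}_j$.
\item[(B)] The number $1$ and the $L_1+L_2$ numbers $\gamma^{(k)}_j$ are linearly independent over $\mathbb{Q}$.
\end{itemize}
Condition (B) implies (A), and both hold outside a countable union of hyperplanes. Near time zero, selection contributes powers of $t^{\gamma}$ to the survival function, whereas each application of $Q$ contributes a factor $t$. Condition (A) prevents one from imitating the other. The next four lemmas make this precise for all four structures.\\

For multi-indices $p,q\in\mathbb{N}_0^d$, define
$$m_q=\sum_{r\le q}\binom qr(-x)^{q-r}Q(x^r),\qquad M_{p,q}=G[x^pm_q]=\lim_{t\to0+}t^{-1}\E\big[\epsilon(0)^p\{\epsilon(t)-\epsilon(0)\}^q\big].$$
Thus the $m_q$ are the drift, infinitesimal covariance and higher jump moments, as functions of the state. Quantities belonging to $\tilde P$ carry a tilde, and $\Delta_{p,q}=M_{p,q}-\tilde M_{p,q}$.

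\begin{lemma}\label{core}
Let $P\in\cG_0$ and $\tilde P\in\cG$. If $G$ and $\tilde G$ have the same moments and all $\Delta_{p,q}$ vanish, then $P=\tilde P$.
\end{lemma}
\begin{proof}
The exponential moment gives $G=\tilde G$. Each $m_q-\tilde m_q\in L^2(G)$ is orthogonal to the polynomials, and so is zero. Since $Q(x^q)=\sum_{r\le q}\binom qrx^{q-r}m_r$, the generators agree on a core for $Q$. As $\tilde Q$ is closed, it extends $Q$. Since $I-Q$ is onto and $I-\tilde Q$ is one-to-one, $Q=\tilde Q$. Hence the semigroups and the finite-dimensional distributions agree.
\end{proof}

\begin{lemma}\label{base}
If $(\bxi,P)$ and $(\tilde{\bxi},\tilde P)$ are equivalent, then $\bxi=\tilde{\bxi}$.
\end{lemma}
\begin{proof}
This is the limiting argument of Heckman and Singer (1984), also used by Ghosh et al. (2024). We have
$$\Pr[T_k\le t,J_k=j]=\int_0^th^{(k)}_{0j}(u)\,\E\Big[\epsilon_{i(k,j)}(u)\exp\Big(-\int_0^uh^{(k)}\cdot\epsilon\Big)\Big]du.$$
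By $0\le1-e^{-y}\le y$, stationarity and the Cauchy--Schwarz inequality, the expectation tends to one as $u\to0+$. So the probability is asymptotic to $A^{(k)}_jt^{\gamma^{(k)}_j}$. This determines $\gamma^{(k)}_j$, and then $\alpha^{(k)}_j$.
\end{proof}

Let $\Omega$ be the set of combinations of $1$ and the shapes with non-negative integer coefficients, and let $\delta$ be its smallest positive element. Every bounded subset of $\Omega$ is finite. Let $K$ stand for $H^{(2)}$ or $H^{(1)}+H^{(2)}$. Taylor expansion of $B$ gives an asymptotic series for $K'(t)$ at zero, in the powers $t^{\omega-1}$ with $0<\omega\in\Omega$. Substituting this series and integrating term by term, define the formal series
\begin{equation}\label{U}
U_K(t)=\sum_{n\ge0}\ \int_{0<u_1<\cdots<u_n<t}\big(Q-K'(u_1)\cdot x\big)\cdots\big(Q-K'(u_n)\cdot x\big)\,du_1\cdots du_n .
\end{equation}
This is the iterated-integral series of Chen (1957). Its exponents lie in $\Omega$, and those of the $n$th term are at least $n\delta$. So each coefficient is a finite linear combination of products of the operators $Q,x_1,\cdots,x_d$ on $\cD$. The constant term is the identity, so that $U_K$ has a formal inverse. Convergence of these series is never needed.

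\begin{lemma}\label{series}
Equivalent models give the same formal series
$$\cS(s,t)=G\big[U_{H^{(1)}+H^{(2)}}(s)\,U_{H^{(2)}}(s)^{-1}\,U_{H^{(2)}}(t)\,1\big]=\sum_{\omega,\omega'\in\Omega}\cS_{\omega,\omega'}s^{\omega}t^{\omega'}.$$
\end{lemma}
\begin{proof}
Fix $0<s\le t$. Put $g(u)=h^{(1)}(u)1_{\{u\le s\}}+h^{(2)}(u)$, $W(u)=Q-g(u)\cdot x$ and $Z_v=\exp(-\int_0^vg\cdot\epsilon)$, so that $S(s,t)=\E Z_t$. For $f\in\cD$, let $Y_v=\int_0^vQf(\epsilon(u))du$. Then $N_v=f(\epsilon(v))-Y_v$ is a square-integrable martingale. Since $Z_v=1-\int_0^vZ_u\,g(u)\cdot\epsilon(u)du$, conditioning at time $u$ gives
$$\E[Z_vN_v]=G[f]-\int_0^v\E[Z_u\,g(u)\cdot\epsilon(u)\,N_u]\,du.$$
Adding the ordinary product rule for $Z_vY_v$, we obtain
\begin{equation}\label{dynkin}
\E[Z_vf(\epsilon(v))]=G[f]+\int_0^v\E\big[Z_u\,(W(u)f)(\epsilon(u))\big]du .
\end{equation}
Start from $f=1$ and apply (\ref{dynkin}) $R$ times. Since $|\E[Z_uf(\epsilon(u))]|\le G[|f|]$ and $\int_0^t(1+|g|)=O(t^\delta)$, we get, uniformly in $s\le t$ as $t\to0+$,
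\begin{equation}\label{dyson}
S(s,t)=\sum_{n<R}\ \int_{0<u_1<\cdots<u_n<t}G[W(u_1)\cdots W(u_n)1]\,du_1\cdots du_n+O(t^{R\delta}).
\end{equation}

Let $I^K_n(v,w)$ be the $n$-fold integral in (\ref{U}), taken over $(v,w)$ with the actual function $K$. Splitting the region of integration at $s$ shows that the $n$th term of (\ref{dyson}) equals
$$\sum_{i+l=n}G\big[I_i^{H^{(1)}+H^{(2)}}(0,s)\,I_l^{H^{(2)}}(s,t)1\big],\quad\mbox{and that}\quad I_n^{H^{(2)}}(0,t)=\sum_{i+l=n}I_i^{H^{(2)}}(0,s)\,I_l^{H^{(2)}}(s,t).$$
Solve the second identity recursively for $I_l^{H^{(2)}}(s,t)$. The solution is the $l$-factor part of $U_{H^{(2)}}(s)^{-1}U_{H^{(2)}}(t)$, formed with the actual integrals. All integrals now start at zero, and their asymptotic series are obtained by termwise integration. Therefore, for each fixed $\sigma\in(0,1]$ and every $R$,
$$S(\sigma t,t)=\sum_{\omega+\omega'<R\delta}\cS_{\omega,\omega'}\,\sigma^\omega t^{\omega+\omega'}+O(t^{R\delta}).$$
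So $S$ determines the coefficient of each power of $t$. That coefficient is a finite combination of distinct powers of $\sigma$, and hence determines the $\cS_{\omega,\omega'}$ occurring in it.
\end{proof}

Under (A), each $\omega\in\Omega$ is the sum of a non-negative integer $n$ and a non-negative integer combination of the shapes, and $n$ is unique. We call $n$ the \emph{clock degree} of $t^\omega$. Clock degrees add under multiplication, so taking the part of clock degree zero respects products and inverses. Let $\bar K$ be this part of the series of $K$. It contains all the leading terms $A^{(k)}_jt^{\gamma^{(k)}_j}$ of the cumulative hazards that make up $K$.

\begin{lemma}\label{clock}
Assume (A). The part of $U_K(t)$ of clock degree zero is $e^{-\bar K(t)\cdot x}$. Apart from terms not containing $Q$, its part of clock degree one is
\begin{equation}\label{oneQ}
\int_0^te^{-\bar K(u)\cdot x}\,Q\,e^{-\{\bar K(t)-\bar K(u)\}\cdot x}\,du .
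\end{equation}
If $\bxi=\tilde{\bxi}$ and $G,\tilde G$ have the same moments, the part of clock degree one of $G[x^pU_K(t)1]-\tilde G[x^p\tilde U_K(t)1]$ is
\begin{equation}\label{key}
\sum_{r,q\in\mathbb{N}_0^d}\frac{(-1)^{|r|+|q|}}{r!\,q!}\,\Delta_{p+r,q}\,\bar K(t)^r\int_0^t\{\bar K(t)-\bar K(u)\}^q\,du .
\end{equation}
\end{lemma}
\begin{proof}
The clock degree of a term of (\ref{U}) is the number of its factors $Q$ plus the clock degrees of the terms of $K$ used in it. Multiplication operators commute. So the terms without $Q$ sum to $e^{-K(t)\cdot x}$, and those with exactly one $Q$ sum to (\ref{oneQ}) with $K$ in place of $\bar K$. This proves the first two statements. In the difference, the terms without $Q$ cancel because the moments agree. Now (\ref{key}) follows from (\ref{oneQ}) and the formal identity $Qe^{-v\cdot x}=e^{-v\cdot x}\sum_q(-v)^qm_q/q!$.
\end{proof}

Sections 2--5 take up the four frailty structures in turn. Section 6 discusses the assumptions and the cases left open.

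\section{Non-parametric shared Markov frailty model}

Here $d=1$, and one process acts on every cause of both individuals:
\begin{equation}\label{shared}
\lambda^{(k)}_j(t\,|\,\epsilon)=h^{(k)}_{0j}(t)\,\epsilon(t).
\end{equation}
We allow $L_1=L_2=1$, and we allow the individuals to have the same baseline hazards. If both hold, (A) just says that the common shape is irrational.

\begin{theorem}\label{thshared}
The shared Markov frailty model (\ref{shared}) is identifiable at $(\bxi,P)$ for every $P\in\cG_0$, provided $\bxi$ satisfies (A).
\end{theorem}
\begin{proof}
Let $(\tilde{\bxi},\tilde P)$ be equivalent to $(\bxi,P)$. By Lemmas \ref{base} and \ref{series}, $\tilde{\bxi}=\bxi$ and $\tilde{\cS}=\cS$. By Lemma \ref{clock}, the part of $U_{H^{(1)}+H^{(2)}}(s)U_{H^{(2)}}(s)^{-1}$ of clock degree zero is $e^{-\bar H^{(1)}(s)\cdot x}$. Hence the part of $\cS(s,t)$ of clock degree zero in $s$ is
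\begin{equation}\label{early}
\sum_p\frac{(-1)^{|p|}}{p!}\,\bar H^{(1)}(s)^p\,\Phi_p(t),\qquad\mbox{where }\ \Phi_p(t)=G[x^pU_{H^{(2)}}(t)1].
\end{equation}
The series $\bar H^{(k)}(t)$ begins with $C_kt^{\theta_k}$, where $\theta_k=\min_j\gamma^{(k)}_j$ and $C_k>0$. If $p$ were the smallest index with $\Phi_p\ne\tilde\Phi_p$, the two versions of (\ref{early}) would differ in the coefficient of $s^{p\theta_1}$. So $\Phi_p=\tilde\Phi_p$ for all $p$. Comparing constant terms, $G$ and $\tilde G$ have the same moments.

It follows that (\ref{key}), with $K=H^{(2)}$, vanishes for every $p$. Suppose some $\Delta_{p,q}$ is non-zero. Take the smallest $q$ for which this happens, and a corresponding $p$. In (\ref{key}), the term indexed by $(r,q')$ is zero if $q'<q$, and otherwise contains only exponents at least $1+(r+q')\theta_2$. Thus only the term $(0,q)$ contributes to $t^{1+q\theta_2}$, and its coefficient is
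$$\frac{(-C_2)^q}{q!}\,\Delta_{p,q}\int_0^1(1-u^{\theta_2})^q\,du\ne0 .$$
This is a contradiction. So all $\Delta_{p,q}$ vanish, and $P=\tilde P$ by Lemma \ref{core}.
\end{proof}

In this proof, very early failures of one individual reveal the initial frailty, and the other individual then reveals how the frailty leaves that state. Taking $Q=0$ shows that, under (A), no time-varying process in $\cG$ can imitate a time-constant frailty with an exponential moment, such as a Gamma frailty.

The next theorem shows that (A) cannot simply be omitted, although no such condition is needed for time-constant shared frailty (Ghosh et al., 2024, Theorem 2.1). It also shows that reversibility can sometimes replace (A).

\begin{theorem}\label{thexp}
In the model (\ref{shared}), let all baseline hazards be constant, with total $c_k$ for the $k$th individual.
\begin{itemize}
\item[(a)] Suppose $c_1=c_2$. Every non-degenerate distribution $G$ with mean one and compact support in $(0,\infty)$ is the marginal distribution of a process in $\cG_0$ which is equivalent to a two-state chain. In particular, $G$ is not identifiable.
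\item[(b)] Let $P\in\cG_0$ be reversible, and put $f_{c,t}(x)=\E[\exp(-c\int_0^t\epsilon)\,|\,\epsilon(0)=x]$. Suppose that $\{f_{c,t}:t\ge0\}$ spans a dense subspace of $L^2(G)$, both for $c=c_2$ and for $c=c_1+c_2$. Then no other reversible process in $\cG$ is equivalent to $P$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Put $c=c_1$, $y(x)=x-1$, $v=G[y^2]$, $\mu=G[y^3]$ and $\pi=y^2-(\mu/v)y-v$. Then $G[\pi]=G[y\pi]=0$. For large $\kappa$, the function
$$k(x,x')=\kappa+\frac cv\big\{\pi(x)y(x')+2y(x)\pi(x')\big\}$$
is positive on the support of $G\times G$. Its $G$-integral in either variable is $\kappa$. Hence the jump process with rates $k(x,x')G(dx')$ has $G$ as a stationary distribution and belongs to $\cG_0$. Its generator and the adjoint satisfy $Q1=Q^*1=0$, $Qy=c\pi-\kappa y$ and $Q^*y=2c\pi-\kappa y$. Since $xy=\pi+(1+\mu/v)y+v$, we get
\begin{align*}
(Q-cx)1&=-c(1+y), & (Q-cx)y&=-cv-\{\kappa+c(1+\mu/v)\}y,\\
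(Q^*-2cx)1&=-2c(1+y), & (Q^*-2cx)y&=-2cv-\{\kappa+2c(1+\mu/v)\}y .
\end{align*}
Both operators preserve the span of $1$ and $y$. By the Feynman--Kac formula, for $s\le t$,
$$S(s,t)=S(t,s)=\big\langle e^{s(Q^*-2cx)}1,\ e^{(t-s)(Q-cx)}1\big\rangle_{L^2(G)} .$$
Therefore $S$ depends only on $(c,\kappa,v,\mu)$. The causes are independent of each other and of the failure times, with probabilities fixed by $\bxi$. The two-point Gauss quadrature of $G$ has the same first three moments as $G$, and its atoms lie in the convex hull of the support of $G$. The same construction for this distribution, with the same $\kappa$, gives the required two-state chain.

(b) We adapt the state-space isomorphism argument of realization theory (See Sontag et al., 2009). Let $\tilde P$ be reversible and equivalent to $P$; the baselines agree by Lemma \ref{base}. For either process, the Feynman--Kac semigroup with killing rate $cx$ is self-adjoint. Its generator equals $Q-cx$ on $\cD$, by the proof of (\ref{dynkin}) carried out conditionally on $\epsilon(0)$. With $c_+=c_1+c_2$, we have
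$$\langle f_{c_2,s},f_{c_2,t}\rangle=S(0,s+t),\quad \langle f_{c_+,s},f_{c_+,t}\rangle=S(s+t,s+t),\quad \langle f_{c_+,s},f_{c_2,t}\rangle=S(s,s+t).$$
So there is an isometry $V:L^2(G)\to L^2(\tilde G)$ with $Vf_{c,t}=\tilde f_{c,t}$ for both values of $c$; in particular $V1=1$. By the two density assumptions, $V$ intertwines both pairs of semigroups, and hence their generators. The operators $Q$ and $x$ are linear combinations of $Q-c_2x$ and $Q-c_+x$. By induction, $V(w1)=\tilde w1$ for every product $w$ of factors $Q$ and $x$. Thus $G[w1]=\tilde G[\tilde w1]$, and Lemma \ref{core} applies.
\end{proof}

Part (b) covers the Cox--Ingersoll--Ross frailty. For that process, $f_{c,t}(x)$ is a multiple of $e^{-\psi_c(t)x}$, where $\psi_c$ is continuous and non-constant, so density follows from uniqueness of the Laplace transform.

\section{Non-parametric correlated Markov frailty model}

Now each individual has a separate frailty, and the pair $(\epsilon_1,\epsilon_2)$ is Markov:
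\begin{equation}\label{corr}
\lambda^{(k)}_j(t\,|\,\epsilon)=h^{(k)}_{0j}(t)\,\epsilon_k(t).
\end{equation}
Each frailty may influence the movement of the other, and neither need be Markov by itself. An early failure of one individual no longer reveals the whole initial state. The competing risks supply the missing information, because they weight the same frailty path in different ways.

\begin{theorem}\label{thcorr}
The correlated Markov frailty model (\ref{corr}) is identifiable at $(\bxi,P)$ for every $P\in\cG_0$, provided $L_1,L_2\ge2$ and $\bxi$ satisfies (B).
\end{theorem}
\begin{proof}
An equivalent model has the same $\bxi$ and the same series $\cS(t,t)=G[U_K(t)1]$, where $K=H^{(1)}+H^{(2)}$. The part of clock degree zero is $\sum_p(-\bar K(t))^pG[x^p]/p!$. The series $\bar K(t)^p$ has leading exponent $p_1\theta_1+p_2\theta_2$, with $\theta_k$ as in Section 2. These exponents are distinct by (B). Considering the smallest one at which the moments differ, we see that $G$ and $\tilde G$ have the same moments. Hence (\ref{key}) vanishes for $p=0$.

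Put $z_{kj}=A^{(k)}_jt^{\gamma^{(k)}_j}$. By (B), different monomials in the $z_{kj}$ carry different powers of $t$. So (\ref{key}), divided by $t$, vanishes as a formal power series in independent variables $z_{kj}$. For $0<u\le1$, the $k$th coordinate of $\bar K(ut)$ is $\sum_jz_{kj}u^{\gamma^{(k)}_j}$ plus terms of higher degree in $z$.

Suppose some $\Delta_{r,q}$ is non-zero, and let $n$ be the smallest value of $|r|+|q|$ among these. The homogeneous part of degree $n$ gives the polynomial identity
$$\sum_{|r|+|q|=n}\frac{\Delta_{r,q}}{r!\,q!}\prod_{k=1}^2\Big(\sum_jz_{kj}\Big)^{r_k}\int_0^1\prod_{k=1}^2\Big\{\sum_jz_{kj}\big(1-u^{\gamma^{(k)}_j}\big)\Big\}^{q_k}du=0 .$$
Substitute $z_{k1}=w_k+y_k$, $z_{k2}=-y_k$ and $z_{kj}=0$ for $j>2$. With $\phi_k(u)=u^{\gamma^{(k)}_2}-u^{\gamma^{(k)}_1}$, this becomes
$$\sum_{|r|+|q|=n}\frac{\Delta_{r,q}}{r!\,q!}\,w^r\int_0^1\prod_{k=1}^2\Big\{w_k\big(1-u^{\gamma^{(k)}_1}\big)+y_k\phi_k(u)\Big\}^{q_k}du=0 .$$
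Among the terms with $\Delta_{r,q}\ne0$, choose one with $|q|$ largest. It alone contributes to the monomial $w^ry^q$, so that
$$\Delta_{r,q}\int_0^1\phi_1(u)^{q_1}\phi_2(u)^{q_2}\,du=0 .$$
But neither $\phi_k$ vanishes in $(0,1)$, so the integral is non-zero. This contradiction shows that all $\Delta_{r,q}$ vanish, and Lemma \ref{core} gives $P=\tilde P$.
\end{proof}

\section{Non-parametric shared cause-specific Markov frailty model}

Let $L_1=L_2=L$. Each cause has its own frailty, common to the two individuals, and $(\epsilon_1,\cdots,\epsilon_L)$ is Markov:
\begin{equation}\label{scs}
\lambda^{(k)}_j(t\,|\,\epsilon)=h^{(k)}_{0j}(t)\,\epsilon_j(t).
\end{equation}
Here a condition on the baselines is needed even for time-constant frailty. Take $L=2$, all baseline hazards equal to one, and $\epsilon=(1+\eta,1-\eta)$ with $|\eta|<1$ and $\E\eta=0$. The joint sub-densities are $\E[\epsilon_{j_1}\epsilon_{j_2}]e^{-2(t_1+t_2)}$, which depend on $\eta$ only through its variance. Thus Theorem 4.1 of Ghosh et al. (2024) requires an additional hypothesis, and so does their Theorem 5.1, whose model contains this one.

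Write $\gamma^{(k)}=(\gamma^{(k)}_1,\cdots,\gamma^{(k)}_L)$. The next theorem holds for any number of causes, and it permits $\gamma^{(1)}=\gamma^{(2)}$, as is natural for twins.

\begin{theorem}\label{thscs}
The shared cause-specific Markov frailty model (\ref{scs}) is identifiable at $(\bxi,P)$ for every $P\in\cG_0$, provided $\bxi$ satisfies (A) and, for each $k$, the coordinates of $\gamma^{(k)}$ are linearly independent over $\mathbb{Q}$.
\end{theorem}
\begin{proof}
As in Theorem \ref{thshared}, an equivalent model has the same $\bxi$ and the same series (\ref{early}), now summed over $p\in\mathbb{N}_0^L$. The leading exponents $p\cdot\gamma^{(1)}$ of the series $\bar H^{(1)}(s)^p$ are distinct. If some $\Phi_p$ differed from $\tilde\Phi_p$, the one with the smallest $p\cdot\gamma^{(1)}$ would produce a difference in (\ref{early}). So $\Phi_p=\tilde\Phi_p$ for all $p$. Hence the moments agree, and (\ref{key}) vanishes for $K=H^{(2)}$ and every $p$.

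Suppose some $\Delta_{p,q}$ is non-zero, and choose such a pair with $q\cdot\gamma^{(2)}$ smallest. A non-zero term $(r,q')$ of (\ref{key}) has $q'\cdot\gamma^{(2)}\ge q\cdot\gamma^{(2)}$, and its exponents are at least $1+(r+q')\cdot\gamma^{(2)}$. It can contribute to the exponent $1+q\cdot\gamma^{(2)}$ only if $r=0$ and $q'\cdot\gamma^{(2)}=q\cdot\gamma^{(2)}$, which forces $q'=q$. The coefficient at this exponent is therefore
$$\frac{(-1)^{|q|}}{q!}\,\Delta_{p,q}\int_0^1\prod_{j=1}^L\Big\{A^{(2)}_j\big(1-u^{\gamma^{(2)}_j}\big)\Big\}^{q_j}du\ne0,$$
a contradiction. Lemma \ref{core} completes the proof.
\end{proof}

\section{Non-parametric correlated cause-specific Markov frailty model}

Finally, let $L_1=L_2=L$ and give each of the $d=2L$ hazards its own frailty:
\begin{equation}\label{ccs}
\lambda^{(k)}_j(t\,|\,\epsilon)=h^{(k)}_{0j}(t)\,\epsilon_{(k,j)}(t).
\end{equation}
The preceding proofs used the fact that each frailty acts on at least two hazards. This is no longer so, and our result on the transition law is restricted to finitely many latent classes. Their number and locations are unknown, and the competing process is not assumed to have finitely many states. We number the pairs $(k,j)$ by $i=1,\cdots,d$ and write $\gamma_i$ and $A_i$ accordingly.

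\begin{theorem}\label{thccs}
In the model (\ref{ccs}), let $\bxi$ satisfy (B) and let $P\in\cG_0$. Every model equivalent to $(\bxi,P)$ has the same $\bxi$ and the same $G$. If the baseline hazards are Weibull and $G$ has finite support, the model is identifiable at $(\bxi,P)$.
\end{theorem}
\begin{proof}
Use $\cS(t,t)$ and $K=H^{(1)}+H^{(2)}$ as in Theorem \ref{thcorr}. The leading exponents $p\cdot\gamma$ of the series $\bar K(t)^p$ are distinct. So the moments agree, and $G=\tilde G$.

Now let the hazards be Weibull and the support $E$ of $G$ be finite. Both processes are then chains on $E$. Put $n(x,y)=G(\{x\})\{Q(x,y)-\tilde Q(x,y)\}$ and $z_i=A_it^{\gamma_i}$. By (\ref{oneQ}) and (B),
$$\sum_{x,y\in E}n(x,y)\int_0^1\exp\Big[-\sum_iz_i\{y_i+(x_i-y_i)u^{\gamma_i}\}\Big]du=0$$
as a power series in $z$. The left side is entire, so it vanishes for all $z$. Let $\nu_{x,y}$ be the image of the uniform distribution on $(0,1)$ under the arc $\zeta_i(u)=y_i+(x_i-y_i)u^{\gamma_i}$, $i=1,\cdots,d$. It has no atoms when $x\ne y$. By uniqueness of the Laplace transform, and after discarding the atomic part,
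\begin{equation}\label{arcs}
\sum_{x\ne y}n(x,y)\,\nu_{x,y}=0 .
\end{equation}

We claim that (\ref{arcs}) holds separately for each $y$. Let $I=\{i:x_i\ne y_i\}$. Along the arc, the coordinates in $I$ are strictly monotone and the others are constant. So arcs with different sets $I$ meet in at most one point, and their measures are mutually singular.

Suppose $|I|\ge2$. For distinct $i,l\in I$, the arc satisfies $\zeta_l=y_l+C|\zeta_i-y_i|^\rho$, with $C\ne0$ and $\rho=\gamma_l/\gamma_i\ne1$. This is an analytic function of $\zeta_i$, and the ratio of its first to its second derivative is $(\zeta_i-y_i)/(\rho-1)$. If two arcs with this $I$ share uncountably many points, the corresponding functions agree on an interval. The arcs then have the same $y_i$ for each $i\in I$, and clearly also for $i\notin I$. Hence such arcs with different $y$ carry mutually singular measures.

Suppose $I=\{i\}$. These arcs are segments, and each line parallel to the $i$th axis can be treated separately. On its segment, $\nu_{x,y}$ has density proportional to $|\zeta_i-y_i|^{\beta}$, where $\beta=1/\gamma_i-1$ is irrational. Between two consecutive points of $E$ on the line, the functions $|\zeta_i-y_i|^\beta$ with different $y_i$ are linearly independent. Indeed, their $m$th derivatives are $\beta(\beta-1)\cdots(\beta-m+1)|\zeta_i-y_i|^\beta(\zeta_i-y_i)^{-m}$, which gives a non-singular Vandermonde system. So the terms belonging to each $y$ cancel among themselves on every such interval. This proves the claim.

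Finally, $\int(\zeta-y)^q\,d\nu_{x,y}(\zeta)=(x-y)^q/(1+q\cdot\gamma)$. The claim therefore gives $\sum_{x\ne y}n(x,y)(x-y)^q=0$ for each fixed $y$ and every $q\in\mathbb{N}_0^d$. Polynomials interpolate any function on a finite set, so $n(x,y)=0$ whenever $x\ne y$. Hence $Q=\tilde Q$ and $P=\tilde P$.
\end{proof}

\section{Concluding Remarks}

For almost every baseline parameter, pairs of failure times determine how a Markov frailty moves, and not only how it is distributed. We have shown this non-parametrically for three of the four structures, and for finite-state chains with Weibull hazards in the fourth. The exceptional set of baseline parameters does not depend on the frailty process. Theorems \ref{thshared}, \ref{thcorr}, \ref{thscs} and \ref{thccs} use only an arbitrarily short initial period of follow-up. If the true process is only in $\cG$, the first three of these proofs still identify all moments of $G$ and all the $M_{p,q}$.\\

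Some structure must be imposed on a time-dependent frailty, whatever the baselines. Take non-zero continuous functions $f_1,f_2,f_3$, bounded by $1/2$ in absolute value and supported in disjoint intervals, with $\int f_ih^{(k)}_{0j}=0$ for all $i,j,k$. Let the shared frailty be $1+\sum_i\eta_if_i(t)$, where the $\eta_i$ are symmetric random signs. Each value of a conditional joint sub-density involves at most two of the signs. So three independent signs cannot be distinguished from two independent signs and their product.\\

Several cases remain open. We do not know whether the shared model is identifiable at rational shapes other than one. Nor do we know whether Theorem \ref{thcorr} extends to equal baselines or to a single cause, or whether Theorem \ref{thccs} extends to general state spaces. Our arguments also give no rate of estimation. They separate powers of $t$ which may be very close, so we expect the recovery of $Q$ from a finite sample to be severely ill-posed.

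\section{References}
Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society, Series B, 65(3), 701--710.\\
Begun, A., and Yashin, A. (2019). Study of the bivariate survival data using frailty models based on L\'evy processes. AStA Advances in Statistical Analysis, 103(1), 37--67.\\
Botosaru, I. (2020). Nonparametric analysis of a duration model with stochastic unobserved heterogeneity. Journal of Econometrics, 217(1), 112--139.\\
Chen, K.-T. (1957). Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula. Annals of Mathematics, 65(1), 163--178.\\
de Jeu, M. (2003). Determinate multidimensional measures, the extended Carleman theorem and quasi-analytic weights. Annals of Probability, 31(3), 1205--1227.\\
Enki, D. G., Noufaily, A., and Farrington, C. P. (2014). A time-varying shared frailty model with application to infectious diseases. Annals of Applied Statistics, 8(1), 430--447.\\
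Ethier, S. N., and Kurtz, T. G. (1986). Markov Processes: Characterization and Convergence. Wiley, New York.\\
Farrington, C. P., Unkel, S., and Anaya-Izquierdo, K. (2012). The relative frailty variance and shared frailty models. Journal of the Royal Statistical Society, Series B, 74(4), 673--696.\\
Ghosh, B., Dewanji, A., and Das, S. (2024). Model Identifiability for Bivariate Failure Time Data with Competing Risks: Parametric Cause-specific Hazards and Non-parametric Frailty. arXiv preprint, July 2024.\\
Gjessing, H. K., Aalen, O. O., and Hjort, N. L. (2003). Frailty models based on L\'evy processes. Advances in Applied Probability, 35(2), 532--550.\\
Heckman, J., and Singer, B. (1984). The identifiability of the proportional hazard model. Review of Economic Studies, 51(2), 231--241.\\
Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. Review of Economic Studies, 60(1), 241--246.\\
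Sontag, E. D., Wang, Y., and Megretski, A. (2009). Input classes for identifiability of bilinear systems. IEEE Transactions on Automatic Control, 54(2), 195--207. arXiv:math/0610633.\\
Yashin, A. I., and Manton, K. G. (1997). Effects of unobserved and partially observed covariate processes on system failure: a review of models and estimation strategies. Statistical Science, 12(1), 20--34.
\end{document}
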